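\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\begin{document}
\title{Sharp convergence and scaling laws of Boolean-weight optimization for hardware reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp laws of Boolean-weight optimization}
\institute{}
\maketitle

\begin{abstract}
The Boolean readout of a hardware neural network can be trained by flipping one random weight at a time and keeping the flips that lower the error. Andreoli, Chr\'etien, Porte and Brunner stated an exponential convergence bound for this method, with an uncontrolled constant in the rate and no information on the limit. Here, we prove that for every reservoir with $N$ neurons and every task the error converges at rate $1-1/N$ to within $\|\cE\|_F^2$ of the global optimum, where $\cE$ is the matrix of neuron states. The rate and the floor are both optimal. For digitised Gaussian reservoirs with $\log N\ll T\ll N$ samples we determine the learning curve far below this floor. When $T$ and the inverse digitisation step are $N^{o(1)}$, we also determine where the descent ends: it stops after $N^{1+o(1)}$ epochs with error $(1+o(1))T^2/(8\log N)$, for every target of the natural size, even one that can be fitted exactly.
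\end{abstract}

\section{Introduction}

Neural networks built in photonic or analog electronic hardware evaluate all their connections in parallel, but their internal state is costly to observe. Reservoir Computing eases this difficulty by training the readout layer alone. Coordinate Descent (CD) on Boolean weights eases it further, since an epoch needs only one measurement of the output error.

Experiments on a photonic reservoir showed an exponential decay of this error and a training time roughly proportional to the number $N$ of neurons \cite{Bueno,Noise}. To explain this, Andreoli, Chr\'etien, Porte and Brunner \cite{ACPB} stated that the expected gap between the current and the final error contracts by a factor $\rho$ per epoch. Their $\rho$ involves a quantity $\kappa$ that is not estimated. They obtain linear scaling by an informal argument for centred random matrices with more neurons than samples, and they leave the quality of the final weights open.

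Here, we replace that statement by two theorems. The first holds for all data and gives the optimal rate together with the optimal level down to which such a rate can hold. The second treats wide Gaussian matrices and gives exact asymptotics for both the current and the final error. Most of the work goes into the final error.

\section{Boolean learning of the readout layer}

Column $\cE_i$ of $\cE\in\mathbb R^{T\times N}$ records neuron $i$ on $T$ samples, and $\cT\in\mathbb R^T$ is the target. Training minimises
\[
\Phi(W)=\|\cT-\cE W\|^2,\qquad W\in\{0,1\}^N .
\]
This is the problem of \cite{ACPB}, where the variable $x=2W-\mathbf 1$ is used. Let $r=\cT-\cE W$ be the residual. Flipping weight $i$ replaces $r$ by $r-b_i$, with $b_i=(1-2W_i)\cE_i$. It lowers the error by the \emph{gain} $g(r,b_i)$, where
\[
g(r,b)=2\langle r,b\rangle-\|b\|^2 .
\]
We call $W$ a \emph{local minimiser} if no flip has positive gain.

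\section{Coordinate Descent methods on the hypercube}

For continuous convex problems, global rates for random CD are due to Nesterov \cite{Nesterov}. For binary problems, Yuan, Shen and Zheng \cite{Yuan} gave a rate in terms of a rounding constant $\kappa$, an approach that \cite{ACPB} follows. Bonnans et al.\ \cite{Bonnans} bound the gap between the Boolean problem and its convex relaxation by a term of order $\|\cE\|_F^2$. They reach this accuracy with a stochastic Frank--Wolfe method whose error bound decays as the inverse of the number of passes. Our first theorem gives exponential decay for plain CD. Its short proof sums the gains of single moves towards an optimum, a standard device in potential games \cite{Roughgarden} and drift analysis \cite{Doerr}.

Reaching an exact local minimiser of a Boolean quadratic can take exponential time \cite{MT,MS}. Polynomial bounds are known when all couplings are perturbed independently \cite{Angel,Bibak}, but they do not give the final value. Mean-field equations describe single-spin dynamics in spin glasses over a bounded number of passes \cite{Dandi}. For Gaussian least squares with a planted solution and low noise, single-bit descent from a warm start recovers that solution \cite{Papa}. The order $T^2/\log(N/T)$ that appears below is the Euclidean counterpart of the overlap gap barrier for the symmetric perceptron \cite{GKPX}. That barrier concerns stable algorithms, and CD run to termination is not known to be stable. We know of no earlier determination of its final error in our setting.

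\section{Analysis of the algorithm}

\subsection{The algorithm}

We study Algorithm 1 of \cite{ACPB}. At each epoch an index is drawn, and the corresponding weight is flipped if and only if its gain is positive. We write $W^{(k)}$ for the weights after $k$ epochs and $\Phi^{(k)}=\Phi(W^{(k)})$. The descent reaches a local minimiser $\bar W$ at a random epoch $K$ and then stays there.

\begin{remark}
In \cite{ACPB}, $1-\kappa$ is a maximum over all selection laws, and $\rho$ is a multiple of $\kappa$. For $N\ge2$ and generic data, a law concentrated on one coordinate makes this maximum equal to $1$. Read literally, the theorem would then give $\rho=0$. We do not use it.
\end{remark}

\subsection{Main results}

Put $S=\|\cE\|_F^2=\sum_i\|\cE_i\|^2$ and $\Phi_*=\min_{w\in[0,1]^N}\Phi(w)$. The Boolean optimum is at least $\Phi_*$.

\begin{theorem}\label{th:all}
Let $\cE$, $\cT$ and $W^{(0)}$ be arbitrary. Suppose that at every epoch each index has conditional probability at least $p>0$ given the past.
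\begin{enumerate}
\item[(a)] The excess $G_k=(\Phi^{(k)}-\Phi_*-S)_+$ satisfies $\E\, G_{k+1}\le(1-p)\,\E\, G_k$. In particular,
\[
\E\big[\Phi^{(k)}-\Phi(\bar W)\big]\le\E\,\Phi^{(k)}-\Phi_*\le(1-p)^k(\Phi^{(0)}-\Phi_*)+S .
\]
\item[(b)] If $\{\cE w:w\in[0,1]^N\}$ contains the ball of radius $R>0$ about $\cT$, then the first epoch with $\Phi^{(k)}\le(S/R)^2$ has expectation at most $2\sqrt{\Phi^{(0)}}/(pR)$.
\end{enumerate}
\end{theorem}

Uniform selection has $p=1/N$, and this rate cannot be improved. Indeed, for $\cE=I$, $\cT=M\mathbf 1$ with $M\ge1$, and $W^{(0)}=0$, we have $\E\,\Phi^{(k)}-\Phi_*=(1-1/N)^k(\Phi^{(0)}-\Phi_*)$, while $S$ is negligible as $M\to\infty$. The floor $S$ cannot be improved either, even if we compare with $\Phi(\bar W)$ and allow exponential time.

\begin{proposition}\label{pr:floor}
There is $c>0$ such that, for every $\epsilon>0$ and $N=8n+6$ with $n\ge1$, some real data $\cE,\cT$ and some start have the following property under every selection rule. The only reachable local minimiser $\bar W$ is the global one, and
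\[
\Phi^{(k)}\ge\Phi(\bar W)+(1-\epsilon)S\qquad\text{for all }k\le c\,3^n .
\]
\end{proposition}

For the centred random matrices considered in \cite{ACPB}, $S$ has the order of the initial error, so a finer analysis is needed. We take Gaussian entries recorded at finite resolution.

\begin{definition}
In the \emph{digitised Gaussian model}, $N\to\infty$ with $\log N=o(T)$ and $T=o(N)$. The entries of $\cE$ are independent standard Gaussians rounded to the nearest multiple of $q$, where $0<q\le T^{-1/2}$. The target is any function of $\cE$ with $\cT\in q\mathbb Z^T$ and $\|\cT\|^2\le NT$. The start and the drawn indices are uniform, and independent of each other and of $\cE$.
\end{definition}

The bound $NT$ is twice the typical value of $\|\cE W\|^2$, so targets that can be fitted exactly are allowed.

\begin{theorem}\label{th:gauss}
The following hold in the digitised Gaussian model, with $o(1)$ terms tending to zero in probability.
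\begin{enumerate}
\item[(i)] There is $K_0=O(NT^2/q^2)$ such that, with probability tending to one over $\cE$, for every start and every $k$,
\[
\E\big[\Phi^{(k)}-\Phi(\bar W)\mid\cE,W^{(0)}\big]\le 2^{1-k/K_0}\,\Phi^{(0)} .
\]
\item[(ii)] For fixed $\alpha\in(1/2,1)$ and $k=\lceil T(N/T)^\alpha\rceil$,
\[
\Phi^{(k)}=(1+o(1))\,\frac{T^2}{8\log(k/T)} .
\]
\item[(iii)] If moreover $T/q=N^{o(1)}$, then
\[
\Phi(\bar W)=(1+o(1))\,\frac{T^2}{8\log N}\qquad\text{and}\qquad K=N^{1+o(1)} .
\]
\end{enumerate}
\end{theorem}

In the regime of (iii), the gap studied in \cite{ACPB} is therefore known to first order. For $k$ as in (ii),
\begin{equation}\label{eq:gap}
\Phi^{(k)}-\Phi(\bar W)=(1+o(1))\,\frac{T^2}{8}\Big(\frac1{\log k}-\frac1{\log N}\Big).
\end{equation}
By monotonicity, for fixed $\epsilon\in(0,1)$ the first epoch with $\Phi^{(k)}\le(1+\epsilon)\Phi(\bar W)$ is
\begin{equation}\label{eq:Keps}
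K_\epsilon=N^{1/(1+\epsilon)+o(1)} .
\end{equation}

\section{Discussion}

Suppose that the neuron intensities are bounded and that $\Phi^{(0)}-\Phi_*$ has order $N^2T$, as happens when a fixed fraction of the full output range has to be corrected. Then $S=O(NT)$. By Theorem~\ref{th:all}, $N\log(2/\epsilon)$ uniform epochs reduce the expected gap by a factor $\epsilon$, for every $\epsilon$ down to order $1/N$. This is the scaling proposed in \cite{ACPB}, now without spectral assumptions and relative to the global optimum.

Centred random reservoirs behave differently. By \eqref{eq:gap} and \eqref{eq:Keps}, the learning curve is logarithmic, and the scaling exponent reaches one only as the accuracy becomes exact. The reason is that a new column improves an error $\Phi$ with probability about $\exp(-T^2/(8\Phi))$, which is $1/N$ at the final level. This computation alone does not prove (iii). Much better configurations can exist, and the descent revisits columns and undoes earlier flips. Appendix~\ref{app:limit} shows that these revisions gain nothing to first order.

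Our results have limits. We do not prove (iii) for unrounded entries or when $T$ is a fixed power of $N$. The biased selection rule of \cite{ACPB} gives some indices probability zero. Theorem~\ref{th:all} covers it only after mixing with uniform selection, an even mixture giving $p=1/(2N)$.

\section{Conclusion}

Boolean CD converges exponentially, on a time scale of $N$ epochs, to within $\|\cE\|_F^2$ of the global optimum, and no smaller multiple of this floor is valid for all data. On very wide digitised Gaussian reservoirs it continues to the task-independent error $T^2/(8\log N)$ and stops there in almost linear time.

\appendix

\section{Proofs of Theorem~\ref{th:all} and Proposition~\ref{pr:floor}}

\subsubsection*{Theorem~\ref{th:all}.}
For $w\in[0,1]^N$ we have $\cE(w-W)=\sum_it_ib_i$ with $t_i=|w_i-W_i|\in[0,1]$. Hence
\begin{equation}\label{eq:sum}
\sum_i g(r,b_i)_+\ge\sum_it_i\,g(r,b_i)\ge2\langle r,\cE(w-W)\rangle-S .
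\end{equation}

(a) Take $W=W^{(k)}$ and let $w$ attain $\Phi_*$. By convexity, the right side of \eqref{eq:sum} is at least $\Phi^{(k)}-\Phi_*-S$. Thus $\sum_ig(r,b_i)_+\ge G_k$. Drawing $i$ lowers $G_k$ by $\min\{g(r,b_i)_+,G_k\}$, and these minima still sum to at least $G_k$. The conditional expected decrease is therefore at least $pG_k$.

(b) Suppose $\|r\|>S/R$ and choose $w$ with $\cE w=\cT+Rr/\|r\|$. Then \eqref{eq:sum} gives $\sum_ig(r,b_i)_+\ge2R\|r\|-S\ge R\|r\|$. A gain $g$ lowers $\|r\|$ by at least $g/(2\|r\|)$. So $\|r\|$ decreases by at least $pR/2$ per epoch in conditional expectation, and optional stopping gives the claim. \qed

\subsubsection*{Proposition~\ref{pr:floor}.}
Michel and Scott \cite[Theorem 2.1]{MS} construct a weighted graph on $8n+4$ vertices and an initial cut $y^0$ from which exactly one sequence of improving flips ends in a locally maximal cut $y^1$. This sequence has length $\Omega(3^n)$. Let $f(y)$ be minus the cut value, a quadratic in $y\in\{0,1\}^{8n+4}$. Let $d(y)$ be the Hamming distance to $y^1$, which is affine. Fix $A>\max f-\min f$, and for $W=(y,z_1,z_2)$ and small $\tau>0$ put
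\[
\Psi(W)=-2z_1z_2+\tau\big[f(y)+Az_1\big(d(y)-\tfrac12\big)+z_2\big].
\]
Start from $(y^0,0,0)$. Neither $z_1$ nor $z_2$ can flip before $y=y^1$, so the descent follows the long sequence. It can then only flip $z_1$, and after that only $z_2$. It ends at $(y^1,1,1)$, which is the global minimiser for small $\tau$. The last flip gains $2-\tau$.

On Boolean points, $-2z_1z_2=(z_1-z_2)^2-z_1-z_2$, and we may add $\tau\lambda\sum_i(W_i^2-W_i)$ to $\Psi$. For $\lambda$ large and independent of $\tau$, this gives $\Psi=W^tQW-2\ell^tW+\text{const}$, with $Q$ positive definite and $\operatorname{tr}Q\to2$ as $\tau\to0$. Take $\cE=Q^{1/2}$ and $\cT=Q^{-1/2}\ell$. Then $\Phi-\Psi$ is constant and $S=\operatorname{tr}Q$, so a small $\tau$ proves the claim. \qed

\section{Proof of Theorem~\ref{th:gauss} (i) and (ii)}

We write w.h.p.\ for probability tending to one, and $c,C$ for positive constants. Put
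\[
L=\log(N/T),\qquad \Phi_c=\frac{T^2}{8L},\qquad D=\Big\lceil\frac T{4L}\Big\rceil .
\]
Then $L,D\to\infty$ and $\Phi_c=(1+o(1))TD/2$. The \emph{depth} of a residual $r$ is $a=\Phi_c/\|r\|^2$. It never decreases along the descent, and (ii) says that it equals $\alpha+o(1)$ at epoch $\lceil Te^{\alpha L}\rceil$.

Let $\nu$ be the law of a column. It is symmetric, so given $W^{(0)}$ the vectors $v_i=(1-2W_i^{(0)})\cE_i$ are independent with law $\nu$.

\subsection{Estimates for the matrix}

A vector $v\sim\nu$ lies within distance $1$ of a standard Gaussian vector. Since $\log N=o(T)$, Gaussian concentration gives
\begin{equation}\label{eq:shell}
\|v\|^2=(1+o(1))T
\end{equation}
outside an event of probability $N^{-10}$. W.h.p.\ all columns satisfy \eqref{eq:shell}. At depth $a$ we have $T/(2\|r\|)=\sqrt{2aL}$. The Gaussian tail and \eqref{eq:shell} thus give, uniformly for $0<a\le2$ and $0\le\delta\le1$,
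\begin{equation}\label{eq:tail}
\nu\{v:g(r,v)>\delta T\}=\exp\big(-(a(1+\delta)^2+o(1))L\big).
\end{equation}

The sets in \eqref{eq:tail} are balls. Balls and half-spaces have VC dimension $O(T)$. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, combined with Sauer's lemma, in the following form. For $n\in[N/2,N]$ independent samples from $\nu$, w.h.p.\ every ball or half-space $B$ satisfies
\begin{equation}\label{eq:vc}
\tfrac12n\nu(B)-CTL\le\#\{\text{samples in }B\}\le2n\nu(B)+CTL .
\end{equation}
Apply this to $(\cE_i)$ and to $(-\cE_i)$, and note that the ball $\{g(r,\cdot)>0\}$ shrinks when $r$ is scaled down. For fixed $a\in[0,1)$ we find that, w.h.p.,
\begin{equation}\label{eq:few}
\text{every state of depth $\ge a$ has at most }Ne^{-(a-o(1))L}\text{ improving flips.}
\end{equation}

For each fixed $A_0\ge1$ there are $c,C$ such that, w.h.p.,
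\begin{equation}\label{eq:sparse}
cT\|\sigma\|_1\le\|\cE\sigma\|^2\le CT\|\sigma\|_1
\quad\text{for all }\sigma\in\{0,\pm1\}^N,\ \|\sigma\|_1\le A_0D .
\end{equation}
Indeed, there are $e^{O(T)}$ such $\sigma$. For each nonzero one, the entries of $\cE\sigma/\sqrt{\|\sigma\|_1}$ are independent, uniformly subgaussian, and within $L^2$ distance $q$ of standard Gaussians. Given $C'$, the upper bound fails with probability at most $e^{-C'T}$ if $C$ is large, by Bernstein's inequality. So does the lower bound if $c$ is small, since its failure puts half of these entries in $[-\sqrt{2c},\sqrt{2c}]$.

Finally, the initial residual satisfies w.h.p.
\begin{equation}\label{eq:start}
T\le\|r^{(0)}\|\le L\sqrt{NT}.
\end{equation}
The upper bound is Markov's inequality. For the lower bound, take two independent starts $W,W'$. Then $\Pb(\|r^{(0)}\|<T\mid\cE)^2\le\Pb(\|\cE(W-W')\|<2T\mid\cE)$, and w.h.p.\ $\|\cE(W-W')\|$ has order $\sqrt{NT}\gg T$.

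\subsection{Part (i)}

By \eqref{eq:vc} for half-spaces, w.h.p.\ $\sum_i\langle u,\cE_i\rangle_+\ge cN$ for all unit vectors $u$. This sum is the support function of $\{\cE w:w\in[0,1]^N\}$. As $\|\cT\|=o(N)$, Theorem~\ref{th:all}(b) applies with $R=cN/2$ and $S\le2NT$. Thus, from any start,
\begin{equation}\label{eq:first}
\text{the error falls below $CT^2$ in expected time at most }C\|r^{(0)}\| .
\end{equation}
Every start has $\|r^{(0)}\|\le3N\sqrt T$. Every positive gain is at least $q^2$, and before epoch $K$ the expected wait for the next flip is at most $N$. Hence $\E K\le K_0/2$ from every start, for an integer $K_0$ of order $NT^2/q^2$. Markov's inequality and the Markov property give
\begin{equation}\label{eq:K}
\Pb(K>k\mid\cE,W^{(0)})\le2^{1-k/K_0},
\end{equation}
which implies (i). \qed

\subsection{Part (ii)}

\emph{The depth is at most $\alpha+o(1)$.} Fix $\alpha'\in(\alpha,1)$. By \eqref{eq:start}, the initial depth is $o(1)$. By \eqref{eq:few}, the expected number of flips made from depth at least $\alpha'$ in the first $k$ epochs is at most $Te^{-(\alpha'-\alpha-o(1))L}=o(D)$. So w.h.p.\ only $o(D)$ flips separate $W^{(k)}$ from the last state of depth below $\alpha'$ up to epoch $k$. By \eqref{eq:sparse} they move the residual by $o(\sqrt{\Phi_c})$. The depth at epoch $k$ is thus at most $\alpha'+o(1)$.

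\emph{The depth is at least $\alpha-o(1)$.} Fix a small $\delta>0$. Let $Q_1$ be the set of indices drawn in the first $\lceil Te^{(1/2+\delta)L}\rceil=o(k)$ epochs. By \eqref{eq:start} and \eqref{eq:first}, the error after these epochs is w.h.p.\ at most $CT^2$. Since $Q_1$ is independent of the columns, \eqref{eq:vc} applies to $(v_i)_{i\notin Q_1}$.

Divide the following epochs into stages, one for each $a=0,\delta,2\delta,\dots$ with $a\le\alpha-14\delta$. Stage $a$ lasts $\lceil Te^{(a+6\delta)L}\rceil$ epochs, so all stages end before epoch $k$. We show by induction that w.h.p.\ stage $a$ ends at depth at least $a+\delta$.

By the induction hypothesis and \eqref{eq:few}, this stage and the earlier ones contain w.h.p.\ at most $Te^{7\delta L}$ flips. At any depth below $a+\delta$, \eqref{eq:tail} and \eqref{eq:vc} provide at least
\[
Ne^{-(a+5\delta)L}\ge Te^{9\delta L}
\]
indices $i\notin Q_1$ with $g(r,v_i)>\delta T$. As long as the bound on the number of flips holds, at least half of these indices have never been flipped. Each epoch then gains at least $\delta T$ with conditional probability at least $\frac12e^{-(a+5\delta)L}$. If the depth stayed below $a+\delta$ throughout the stage, there would w.h.p.\ be at least $cTe^{\delta L}$ such gains. But an error of $CT^2$ allows at most $CT/\delta$ of them. This completes the induction, and the depth at epoch $k$ is w.h.p.\ at least $\alpha-14\delta$. \qed

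\section{Proof of Theorem~\ref{th:gauss} (iii)}\label{app:limit}

Now $T/q=N^{o(1)}$, so $L=(1+o(1))\log N$. Part (ii) with $\alpha$ close to one shows that the final depth is at least $1-o(1)$ and that $K\ge N^{1-o(1)}$. By \eqref{eq:K}, w.h.p.\ $K\le H:=\lceil LK_0\rceil=N^{1+o(1)}$. Fix $\epsilon\in(0,1/2)$. It remains to show that w.h.p.\ the depth does not reach $1+\epsilon$ within $H$ epochs.

New columns are almost never accepted beyond depth $1+\epsilon/2$. We will show that the descent cannot go appreciably deeper than the level at which it last accepted a new column.

We condition every column on \eqref{eq:shell}, which preserves independence and symmetry, and keep the name $\nu$. Let $\cG$ be the event \eqref{eq:sparse}, with $A_0$ a large absolute constant. In this appendix all further $o(1)$ terms are bounded by deterministic null sequences, uniformly over the states and runs considered.

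For $r$ of depth $a\in[0.6,2]$ put $h=h(r)=T/(2\|r\|^2)=4aL/T$. Then $1/(2D)\le h\le3/D$ and $h^2\|r\|^2=hT/2=2aL$. For every $\theta\in\mathbb R^T$,
\begin{equation}\label{eq:tilt}
\E_{v\sim\nu}\big[e^{\langle\theta,v-hr\rangle}\,;\ g(r,v)>0\big]\le N^{-a+o(1)}e^{\|\theta\|^2}.
\end{equation}
To see this, bound the indicator by $\exp(h\langle r,v\rangle-(2a-o(1))L)$, using \eqref{eq:shell}. Then apply $\E\, e^{\langle y,v\rangle}\le2e^{\|y\|^2/2+\|y\|}$ with $y=\theta+hr$.

\subsection{Restarting the descent}

Condition on $W^{(0)}$ and on the first $\lceil N^{2/3}\rceil$ draws, and let $Q$ be the set of indices drawn. A \emph{root} is a pair $(r^\circ,s)$, where $r^\circ\in q\mathbb Z^T$ has depth in $[0.6,0.7]$ and $s\in\{\pm1\}^Q$. It describes a state with residual $r^\circ$, with $b_i=s_iv_i$ on $Q$ and $b_i=v_i$ elsewhere. By (ii), the actual state after these draws is w.h.p.\ a root.

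A \emph{run} is a descent from a root with at most $H$ new uniform draws. It is abandoned just before its $k$th draw is processed if either
\begin{itemize}
\item that draw would use an index more than $N^{1/10}$ times in the run, or
\item the current depth is below $\log_N\min(k,N)-\delta_N$.
\end{itemize}
It also stops as soon as the depth reaches $1+\epsilon$, and then we say that it \emph{fails}. A flip moves the residual by $O(\sqrt T)=o(\sqrt{\Phi_c})$, so all depths in a run lie in $[0.6,2]$.

By (ii), monotonicity and the Chernoff bound, we can choose $\delta_N\to0$ so that the actual continuation is w.h.p.\ not abandoned. Let $f(r^\circ,s)$ be the probability, given the columns, that a run from $(r^\circ,s)$ fails. It suffices to prove
\begin{equation}\label{eq:goal}
\E\big[\mathbf 1_{\cG}\max_{r^\circ,s}f(r^\circ,s)\big]=o(1).
\end{equation}
At the $k$th draw of a run, the factor $N^{-a+o(1)}$ in \eqref{eq:tilt} is at most a deterministic number $p_k$ with
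\begin{equation}\label{eq:pk}
p_k\le N^{-1/2},\qquad\sum_{k\le H}p_k\le\sum_{k\le H}\frac{N^{o(1)}}{\min(k,N)}=N^{o(1)} .
\end{equation}

\subsection{Exceptional runs are rare}

Fix a root and absorb $s$ into the columns, which does not change their law or the event $\cG$. Perform $m=\lceil T\log N\rceil$ successive runs from this root, with the same columns and independent draws. A run has at most $2\Phi_c/q^2$ flips, so there are $N^{o(1)}$ flips in total.

Reveal a column only when it is first flipped in one of the runs. The history consists of the draws, the decisions and the revealed columns, and it determines all residuals so far. Given the history, the unrevealed columns are independent. Each has law $\nu$ conditioned on its earlier rejections. These exclude a set of measure at most $mN^{1/10}N^{-1/2}\le1/2$, so each conditional law is at most $2\nu$.

Consider one run, and let the \emph{pool} $\cP$ index the columns revealed in earlier runs. A \emph{birth} is a flip that reveals a column. Let $u_j$ be the column of the $j$th birth in this run and $r_j$ the residual just before it. The depth of the birth is that of $r_j$. Put
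\[
h_j=h(r_j),\qquad \xi_j=u_j-h_jr_j .
\]
Let $\theta$ be determined by the history up to birth $j-1$ (up to the start of the run if $j=1$). Summing \eqref{eq:tilt} over the possible epochs of the next birth and using \eqref{eq:pk} gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\langle\theta,\xi_j\rangle};\ \text{birth $j$ occurs}\ \big|\ \text{that history}\big]\le N^{o(1)}e^{\|\theta\|^2}.
\end{equation}

We use coefficient vectors $c$ with one coordinate $c_0$ for the root, one for each $i\in\cP$, and one for each birth $j$. Their basis vectors are $e_0,e_i,e_j$. Write $c_{<j}$ for $c$ with the coordinates of births $j,j+1,\dots$ set to zero, and define
\[
\Xi c=c_0r^\circ+\sum_{i\in\cP}c_iv_i+\sum_jc_j\xi_j,\qquad
B(c,c')=\sum_jc_j\langle\xi_j,\Xi c'_{<j}\rangle .
\]
Call a coefficient vector \emph{sparse} if its entries lie in $\{0,\pm1\}$ and at most $D$ are nonzero. We have $\|r^\circ\|^2\le TD$ and $h_j\|r_j\|=O(\sqrt{T/D})$. So there is a constant $C_1$ such that, on $\cG$, every sparse $\sigma'$ satisfies
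\begin{equation}\label{eq:side}
\|\Xi\sigma'_{<j}\|^2\le C_1TD\quad\text{for all }j .
\end{equation}

The run is \emph{exceptional} if one of the following occurs.
\begin{enumerate}
\item[(E1)] One of its first $\lceil N^{0.9}\rceil$ draws is a column already revealed.
\item[(E2)] It has a birth at depth at least $1+\epsilon/2$.
\item[(E3)] $B(\sigma,\sigma')>\delta TD$ for some sparse $\sigma,\sigma'$ with $\sigma'$ satisfying \eqref{eq:side}.
\end{enumerate}

\begin{lemma}\label{le:rare}
If $\delta\to0$ slowly enough, then given the history of the earlier runs, a run is exceptional with probability at most some $\gamma=o(1)$.
\end{lemma}

\begin{proof}
(E1) has probability at most $N^{-0.1+o(1)}$. By \eqref{eq:tilt} with $\theta=0$, (E2) has probability at most $HN^{-1-\epsilon/2+o(1)}=o(1)$.

For (E3), fix $\sigma,\sigma'$ and put $\lambda=\delta/(2C_1D)$. Apply \eqref{eq:mgf} successively to the at most $D$ births in the support of $\sigma$, with $\theta=\lambda\sigma_j\Xi\sigma'_{<j}$. At each step discard the histories that violate the bound in \eqref{eq:side}. Markov's inequality bounds the probability that this pair causes (E3) by
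\[
N^{o(D)}\exp\big(C_1\lambda^2TD^2-\lambda\delta TD\big)=N^{o(D)}e^{-\delta^2T/(4C_1)} .
\]
There are $N^{o(1)}$ possible coordinates, hence $N^{o(D)}$ pairs. Since $N^{o(D)}=e^{o(T)}$, a union bound finishes the proof. \qed
\end{proof}

\subsection{A failing run is exceptional}

\begin{lemma}\label{le:rigid}
On $\cG$ and for large $N$, every failing run is exceptional.
\end{lemma}

\begin{proof}
Suppose that the run fails and that neither (E1) nor (E3) occurs. We derive (E2). The argument is deterministic.

\smallskip\noindent\emph{Step 1: an approximate isometry.} Define a Euclidean seminorm and a norm by
\[
\|c\|_\perp^2=\Big\|c_0r^\circ+\sum_{i\in\cP}c_iv_i\Big\|^2+T\sum_jc_j^2,\qquad
\|c\|_*=\max\{\|c\|_\infty,\|c\|_1/D\}.
\]
The unit ball of $\|\cdot\|_*$ is the convex hull of the sparse vectors. Hence $|B(c,c)|\le\delta TD\|c\|_*^2$. Also $\|\xi_j\|^2=(1+o(1))T$ and $\sum_jc_j^2\le D\|c\|_*^2$. Expanding the square gives
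\begin{equation}\label{eq:iso}
\|\Xi c\|^2=\|c\|_\perp^2+o(TD)\,\|c\|_*^2 .
\end{equation}

A state of the run is a pair $(P,F)$, listing the pool columns and the births that are currently flipped relative to the root. Let $(P_j,F_j)$ be the state just before birth $j$. Define recursively
\[
c(P,F)=e_0-\sum_{i\in P}\beta_i-\sum_{j\in F}\beta_j,\qquad
\beta_i=e_i,\qquad\beta_j=e_j+h_jc^j,
\]
where $c^j=c(P_j,F_j)$. Then $\Xi\beta_j=u_j$, so $\Xi c(P,F)$ is the residual of $(P,F)$. The vector $c^j$ vanishes at births $j,j+1,\dots$. By \eqref{eq:iso}, a visited state with residual $r$ and $\|c\|_*\le7$ satisfies
\begin{equation}\label{eq:level}
\|c\|_\perp^2=(1+o(1))\,\frac T{2h(r)} .
\end{equation}

\smallskip\noindent\emph{Step 2: the first $\lceil N^{0.9}\rceil$ epochs.} During these epochs every flip is a birth. If the run fails here, its last flip gives (E2), so assume that it fails later.

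Each of these flips replaces the current vector $c$ by $(1-h)c-e_j$. Therefore $\|c\|_\infty\le1$ and $\|c\|_1\le2D$ throughout. By \eqref{eq:level}, each flip lowers $\|c\|_\perp^2$ by at most $2h\|c\|_\perp^2-T=o(T)$. Passing from depth at most $0.7$ to depth $0.75$ requires a decrease of order $TD$. So there is an integer $M$ with $M/D\to\infty$ such that all states of this period satisfy
\begin{equation}\label{eq:ind}
\|c\|_*\le5,\qquad\text{and}\qquad |F|>M\ \text{ if the depth exceeds }0.75 .
\end{equation}

We prove \eqref{eq:ind} for the later states by induction. Let $(P,F)$ be such a state, with vector $c$ and $h=h(r)$, and assume \eqref{eq:ind} for all earlier states. Then
\begin{equation}\label{eq:betas}
\text{a signed sum of $n$ distinct vectors $\beta$ has }\|\cdot\|_*\le1+16n/D .
\end{equation}
The preceding state has depth at least $0.85$, because the run was not abandoned. It is one flip away, so $|F|\ge M$ and $\|c\|_*\le7$.

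\smallskip\noindent\emph{Step 3: an energy inequality that is almost tight.} List $F$ as $j_0>j_1>\cdots$. Put $y_{-1}=c$ and, for $0\le t<|F|$,
\[
y_t=c(P,F\setminus\{j_0,\dots,j_t\}),\qquad\Delta_t=y_t-\frac{h_{j_t}}h\,c^{j_t}.
\]
These truncated configurations need not have been visited. With $j=j_t$,
\begin{equation}\label{eq:rec}
y_{t-1}=y_t-h_jc^j-e_j=(1-h)y_t+h\Delta_t-e_j .
\end{equation}
Both $y_t$ and $c^j$ vanish at coordinate $j$. Expanding and dropping the term $h_j^2\|c^j\|_\perp^2$ gives
\[
\|y_{t-1}\|_\perp^2\ge T+(1-h)\|y_t\|_\perp^2+h\|\Delta_t\|_\perp^2-\frac{h_j^2}h\|c^j\|_\perp^2 .
\]
The error never increases, so $h_j\le h$. Applying \eqref{eq:level} to $c^j$, we obtain
\[
\|y_{t-1}\|_\perp^2\ge(1-h)\|y_t\|_\perp^2+\frac T2\big(1+d_t-o(1)\big),
\]
where
\[
d_t=\Big(1-\frac{h_{j_t}}h\Big)+\frac{2h}T\|\Delta_t\|_\perp^2
\]
is a sum of two nonnegative terms. Put $w_t=h(1-h)^t$. Since $|F|\ge M$, we have $\sum_{t<|F|}w_t=1-o(1)$. Iterating the inequality yields
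\[
\|c\|_\perp^2\ge\frac T{2h}\Big(1-o(1)+\sum_tw_td_t\Big).
\]
Comparison with \eqref{eq:level} shows that $\sum_tw_td_t\le\zeta^2$ for some positive $\zeta=o(1)$. Call $t$ \emph{good} if $d_t\le\zeta$. The other indices have total weight at most $\zeta$.

By \eqref{eq:betas}, each of $y_t$, $\Delta_t$ and $y_t-c^{j_t}$ has $\|\cdot\|_*\le16(1+t/D)$. Fix an absolute constant $A\ge2$ such that $\sum_{t>AD}16\,w_t(1+t/D)\le1$. We take $A_0=16A+18$ in the definition of $\cG$.

\smallskip\noindent\emph{Step 4: good truncations are close to visited states.} Let $t\le AD$ be good and put $z=y_t-c^{j_t}$. Then $\|z\|_\perp=o(\sqrt{TD})$. Write
\[
z=\sum_{i\in\cP}\sigma_i\beta_i+\sum_l\sigma_l\beta_l ,
\]
where $\sigma$ has entries in $\{0,\pm1\}$ and marks the weights on which the two configurations differ. We claim that $\sigma$ has $o(D)$ nonzero entries.

By \eqref{eq:level}, $h_l\|c^l\|_\perp\le\sqrt{Th}$ for every birth $l$ so far. Suppose that at least $n$ births have $\sigma_l\ne0$, where $n\le1/(4h)$, and let $\Lambda$ consist of the last $n$ of them. Only the terms with $l\in\Lambda$ contribute to the coordinates of $z$ in $\Lambda$. Restricting to these coordinates gives
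\[
\|z\|_\perp\ge\sqrt{Tn}-n\sqrt{Th}\ge\tfrac12\sqrt{Tn}.
\]
Thus the second sum in $z$ has $o(D)$ terms. Its $\|\cdot\|_\perp$ is then $o(\sqrt{TD})$, and its $\|\cdot\|_*$ is at most $1+o(1)$. It follows that the first sum has at most $A_0D$ terms and that $\|\sum_{i\in\cP}\sigma_iv_i\|=o(\sqrt{TD})$. By the lower bound in \eqref{eq:sparse}, it too has $o(D)$ terms. This proves the claim. Using \eqref{eq:betas}, we conclude that every good $t\le AD$ satisfies
\begin{equation}\label{eq:good}
\|\Delta_t\|_*\le1+o(1),\qquad|F_{j_t}|\le|F|-t+o(D).
\end{equation}

\smallskip\noindent\emph{Step 5: closing the induction.} Iterating \eqref{eq:rec} gives
\[
c=(1-h)^{|F|}y_{|F|-1}-\sum_t(1-h)^te_{j_t}+\sum_tw_t\Delta_t .
\]
In the norm $\|\cdot\|_*$, the first term is $o(1)$ because $|F|/D\to\infty$, and the second is at most $2$. In the third, the good $t\le AD$ contribute at most $1+o(1)$, the other $t\le AD$ contribute $o(1)$, and the $t>AD$ contribute at most $1$. Hence $\|c\|_*\le4+o(1)\le5$.

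The indices in $[D,2D]$ have total weight bounded away from zero, so one of them, $t$, is good. Depth is proportional to $h$. Thus birth $j_t$ occurred at $1-o(1)$ times the current depth, in particular at depth above $0.75$. By \eqref{eq:good} and \eqref{eq:ind}, $|F|>|F_{j_t}|>M$. This completes the induction.

When the current state is the failing one, this birth $j_t$ has depth at least $1+\epsilon-o(1)$. So (E2) occurs. \qed
\end{proof}

\subsection{All roots at once}

Whether a run is exceptional is determined by the history at its end. By Lemmas~\ref{le:rare} and \ref{le:rigid}, for each fixed root,
\begin{equation}\label{eq:many}
\Pb(\cG\text{ holds and all $m$ runs fail})\le\gamma^m .
\end{equation}
We use this exponentially small bound to pay for the dependence of the root on the matrix. The device is borrowed from direct product and multi-instance arguments in complexity theory \cite{IK,CGLQ}.

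There are too many sign vectors $s$ for a union bound, but few of their entries matter. Fix $r^\circ$. Say that $i\in Q$ is \emph{consulted} if it is drawn, in one of the $m$ runs, at a residual $r$ with $g(r,v_i)>0$ or $g(r,-v_i)>0$. Let $J$ be the number of consulted indices. For fixed columns and draws, changing $s$ outside the consulted set changes neither the runs nor $J$. Therefore
\begin{equation}\label{eq:signs}
\mathbf 1\{\text{all runs fail for some }s\}\le2^{-|Q|}\sum_s2^{J(s)}\,\mathbf 1\{\text{all runs fail for }s\}.
\end{equation}

To bound $J$ for fixed $s$, reveal the columns outside $Q$ at the outset and those in $Q$ when they are first consulted. As before, an unrevealed column has conditional law at most $2\nu$. The $k$th draw of a run thus consults a new index with conditional probability at most $4p_k|Q|/N$. By \eqref{eq:pk}, these bounds sum over all runs to at most $N^{-1/3+o(1)}$. Hence $\E\,4^J\le\exp(3N^{-1/3+o(1)})\le2$.

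Given the columns, the runs are independent. So \eqref{eq:many}, \eqref{eq:signs} and the Cauchy--Schwarz inequality give
\[
\E\big[\mathbf 1_{\cG}\max_sf(r^\circ,s)^m\big]\le\sqrt{2\gamma^m}.
\]
There are at most $(3T/q)^T\le e^m$ choices of $r^\circ$. Summing over them and applying Jensen's inequality,
\[
\E\big[\mathbf 1_{\cG}\max_{r^\circ,s}f(r^\circ,s)\big]\le\big(e^m\sqrt{2\gamma^m}\big)^{1/m}\le2e\sqrt\gamma=o(1).
\]
This is \eqref{eq:goal}, and Theorem~\ref{th:gauss} is proved. \qed

\begin{thebibliography}{99}
\bibitem{ACPB} L. Andreoli, S. Chr\'etien, X. Porte, D. Brunner. Convergence and scaling of Boolean-weight optimization for hardware reservoirs. arXiv:2305.07908, 2023.
\bibitem{Noise} L. Andreoli et al. Boolean learning under noise-perturbations in hardware neural networks. arXiv:2003.12319, 2020.
\bibitem{Angel} O. Angel, S. Bubeck, Y. Peres, F. Wei. Local max-cut in smoothed polynomial time. STOC, 2017.
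\bibitem{Bibak} A. Bibak, C. Carlson, K. Chandrasekaran. Improving the smoothed complexity of FLIP for max cut problems. arXiv:1807.05665, 2018.
\bibitem{Bonnans} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.
\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 2005.
\bibitem{Bueno} J. Bueno et al. Reinforcement learning in a large-scale photonic recurrent neural network. Optica 5, 2018.
\bibitem{CGLQ} K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
\bibitem{Dandi} Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborov\'a. Sequential dynamics in Ising spin glasses. Preprint, 2025.
\bibitem{Doerr} B. Doerr, D. Johannsen, C. Winzen. Multiplicative drift analysis. Algorithmica 64, 2012.
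\bibitem{GKPX} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. FOCS, 2022.
\bibitem{IK} R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. APPROX/RANDOM, 2010.
\bibitem{MS} L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, version of September 2024.
\bibitem{MT} B. Monien, T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. CIAC, 2010.
\bibitem{Nesterov} Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim. 22, 2012.
\bibitem{Papa} D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405, 2026.
\bibitem{Roughgarden} T. Roughgarden. Intrinsic robustness of the price of anarchy. J. ACM 62, 2015.
\bibitem{Yuan} G. Yuan, L. Shen, W.-S. Zheng. A hybrid method of combinatorial search and coordinate descent for discrete optimization. arXiv:1706.06493, 2017.
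\end{thebibliography}

\end{document}
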